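# On Optimal Convex Majorizers and an Order Barrier in Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iteratively reweighted algorithms minimize a non-convex function through a sequence of convex majorizers. Ochs, Dosovitskiy, Brox and Pock call a majorizer optimal if it has the lowest minimum, and they apply this criterion within a restricted class. We determine how fast the method is when all convex majorizers compete. For objectives with Lipschitz continuous third derivative, it comes close to an $\varepsilon$-critical point in $O(\varepsilon^{-4/3})$ steps, with constants independent of the dimension. The function values converge linearly for Łojasiewicz exponents $\theta\le 3/4$, and as $O(k^{-3/(4\theta-3)})$ otherwise. These exponents are sharp, and more smoothness does not help. The lower bounds hold in three dimensions for every choice of convex majorizers that achieves a fixed fraction of the decrease of a proximal step. Thus convex majorizers match non-convex Taylor models up to order three and no further. For non-smooth objectives, the classical exponents cannot be improved. The main tool is a fixed point argument that finds approximate critical points of cubic polynomials.

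***Keywords*** — *Majorization-minimization, optimal majorizer, iteratively reweighted algorithm, Kurdyka-Łojasiewicz inequality, iteration complexity, Lefschetz fixed point theorem*

# 1 Introduction

Many energies in computer vision have the form

$$F(x)=F_1(x)+F_2(G(x)),\tag{1}$$

where $F_1$ and the coordinates of $G$ are convex and $F_2$ is coordinate-wise non-decreasing. Ochs, Dosovitskiy, Brox and Pock [17] minimize such energies by repeatedly replacing $F_2$ with a convex majorizer. They rank majorizers by the decrease that they guarantee, and prove that the iteratively reweighted $\ell_1$ algorithm (IRL1) is optimal in this sense when $F_2$ is concave and differentiable [17, Prop. 2]. They also observe that majorizers which ignore the splitting (1) can be better, but set these aside as difficult to construct [17, Sec. 4].

This raises a question about the principle behind all of these algorithms.

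> *How fast is convex majorization minimization if the best of all convex majorizers is used at every step?*

A convex majorizer cannot reproduce negative curvature, so in general it agrees with $F$ only to first order. One might therefore expect the rates of gradient descent. This expectation is correct for non-smooth objectives and wrong for smooth ones.

| | steps to get near an $\varepsilon$-critical point | linear rate for | rate for larger $\theta$ |
|---|---|---|---|
| classical guarantees | $O(\varepsilon^{-2})$ | $\theta\le 1/2$ | $O(k^{-1/(2\theta-1)})$ |
| optimal majorizers, smooth $F$ | $\Theta(\varepsilon^{-4/3})$ | $\theta\le 3/4$ | $\Theta(k^{-3/(4\theta-3)})$ |
| optimal majorizers, non-smooth weakly convex $F$ | $\Theta(\varepsilon^{-2})$ | $\theta\le 1/2$ | $\Theta(k^{-1/(2\theta-1)})$ |

The entries are worst-case rates, and $\theta$ is the Łojasiewicz exponent. The upper bounds in the second row need a Lipschitz continuous third derivative. The lower bound $\varepsilon^{-4/3}$ persists for analytic functions with bounded derivatives of every order. This is the order barrier of the title.

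The upper bounds rest on one estimate (Theorem 1): if no convex majorizer at $x$ guarantees a decrease larger than $\Delta$, then some point near $x$ has a gradient of size $O(\Delta^{3/4})$. That point may be a saddle of any index, and we find it by a topological argument. The lower bounds (Theorem 3) use a valley that winds along a helix. They apply even to methods that know $F$ completely.

Our results count outer iterations. We do not claim that optimal majorizers can be computed in polynomial time.

# 2 Related work

Best majorizers have been studied within particular families. Besides [17], we mention the sharp quadratic majorizers of de Leeuw and Lange [10] and the undominated difference-of-convex decompositions studied by Ahmadi and Hall [2].

For non-convex objectives, the standard guarantee with convex majorizers is $O(\varepsilon^{-2})$. See Wang, Zhang and Zhang [18], who also treat constraints and Hölder continuous gradients. The usual framework is that of first-order surrogates [14]. Rates under the Łojasiewicz inequality, with the threshold $\theta=1/2$, follow the analysis of Attouch and Bolte [4], whose recursion argument we reuse.

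Faster rates are known for regularized Taylor models of order $p$. They need $O(\varepsilon^{-(p+1)/p})$ steps [5], and Necoara and Lupu [15] obtain this bound and Łojasiewicz rates for general higher-order majorizers. Such models can be made convex when $F$ is convex [16], but for $p\ge2$ they inherit any negative curvature of $F$. Ahmadi, Chaudhry and Zhang [1] convexify Taylor models by semidefinite programming. For an adaptive version, Zhu and Cartis [19] prove the bound $O(\varepsilon^{-2})$ on non-convex functions. We show that convex majorizers can attain the exponent of $p=3$, and that under a mild descent condition they cannot attain that of any $p\ge4$.

The lower bounds of Carmon et al. [8], and the $\Omega(\varepsilon^{-2})$ bound of Hamaguchi, Marumo and Takeda [11] for composite problems, hide information from the algorithm in a dimension that grows as $\varepsilon\to0$. Our obstruction is geometric. Its closest predecessor is the work of Jarre [13], who shows that piecewise linear descent paths on Nesterov's Chebyshev–Rosenbrock function need a number of segments that is exponential in the dimension.

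Curved valleys are also central to Davis, Drusvyatskiy and Jiang [9]. They obtain nearly linear local convergence of gradient descent with occasional long steps near minimizers with fourth-order growth. This growth corresponds to $\theta=3/4$, which turns out to be the exact threshold for convex majorizers.

Two ingredients of our main proof are borrowed. Deformation along a gradient flow is standard in critical point theory [3]. Reversing a direction of negative curvature to control the cubic term appears in [7].

# 3 The model

Throughout, $F\colon\mathbb R^n\to\mathbb R$ is locally Lipschitz continuous and coercive, $\underline F:=\min F$, and $\|\cdot\|$ is the Euclidean norm. We write $t_\pm=\max(\pm t,0)$, and $\partial F$ is the limiting subdifferential. The function $F$ is *weakly convex* if adding a multiple of $\|\cdot\|^2$ makes it convex.

A point $z$ is *$\varepsilon$-critical* if $\operatorname{dist}(0,\partial F(z))\le\varepsilon$. The function $F$ has *Łojasiewicz exponent* $\theta\in(0,1)$ at $\bar x$ if, for some $C$ and all $z$ near $\bar x$,

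$$(F(z)-F(\bar x))_+^{\theta}\le C\operatorname{dist}(0,\partial F(z)).\tag{2}$$

The convex majorizers at $x$ and the *maximal guaranteed decrease* are

$$\mathcal M(x):=\{f\colon\mathbb R^n\to\mathbb R\mid f\text{ convex},\ f\ge F,\ f(x)=F(x)\},\qquad \Delta(x):=\sup_{f\in\mathcal M(x)}\big(F(x)-\inf f\big).$$

For every splitting (1) of $F$, the majorizers of [17, Method 1] belong to $\mathcal M(x)$.

# 4 Majorization minimization with optimal majorizers

We allow the majorizer to miss the optimum by a fixed factor.

**Method 1** (Optimal convex majorization minimization)**.**

- *Initialization: Choose $x^0\in\mathbb R^n$ and $\sigma\in(0,1]$.*
- *Iterations ($k\ge0$): Choose $f_k\in\mathcal M(x^k)$ and $x^{k+1}\in\arg\min f_k$ such that*
$$F(x^k)-f_k(x^{k+1})\ge\sigma\Delta(x^k).$$

Since $F\le f_k$, the iterates satisfy

$$F(x^{k+1})\le F(x^k)-\sigma\Delta(x^k).\tag{3}$$

The method has a geometric meaning. For $\sigma=1$, an observer standing on the graph of $F$ moves to the lowest point in sight.

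**Proposition 1.** *Let $x,z\in\mathbb R^n$ and $\delta\ge0$. Some $f\in\mathcal M(x)$ attains the minimum value $F(x)-\delta$ at $z$ if and only if*

$$F(x+t(z-x))\le F(x)-t\delta\qquad\text{for all }t\in[0,1].\tag{4}$$

*Moreover, $\Delta(x)$ is the largest $\delta$ for which (4) holds with some $z$. In particular, Method 1 is well defined.*

*Proof.* If $f\in\mathcal M(x)$ and $f(z)=F(x)-\delta$, then (4) follows from convexity.

Conversely, assume (4). Let $S=[x,z]$, and let $\ell$ be an affine function with $\ell(x+t(z-x))=F(x)-t\delta$. Let $\kappa(r)>0$ be a common Lipschitz constant of $F$ and $\ell$ on the closed $r$-neighborhood of $S$, chosen non-decreasing in $r$. The function $\omega(r):=2\int_0^{2r}\kappa$ is convex and increasing, and $\omega(r)\ge2r\kappa(r)$. Hence

$$f:=\ell+\omega(\operatorname{dist}(\cdot,S))$$

is convex and equals $\ell$ on $S$. If $y'$ is the projection of $y$ onto $S$ and $r=\|y-y'\|$, then $f(y)\ge\ell(y')+r\kappa(r)$. The right-hand side is at least $F(y)$ and at least $\ell(z)$. So $f$ has the required properties.

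Finally, the pairs $(z,\delta)$ satisfying (4) form a non-empty compact set, by coercivity. Thus a largest $\delta$ exists, and by the two implications above it equals $\Delta(x)$. □

**Example 1.** Consider the denoising energy of a single pixel, $F(x)=\frac12(x-1)^2+\log(1+|x|)$, with $x^0=1$. IRL1, which is optimal for this splitting, gives $x^{k+1}=x^k/(1+x^k)$, so $x^k=1/(k+1)$. On the other hand, $F'(x)=x^2/(1+x)$ is increasing for $x>0$. The minimizer $0$ is therefore in sight, and Method 1 with $\sigma=1$ reaches it in one step.

# 5 Convergence analysis

## 5.1 Cubic polynomials

We first show that a cubic polynomial either offers a descending line of sight or has an approximate critical point nearby. The essential feature is that no bound on its coefficients is assumed.

**Lemma 1.** *Let $P$ be a polynomial of degree at most three on $\mathbb R^n$ with $P(0)=0$. Suppose that no $d$ with $\|d\|\le1$ satisfies $P(td)\le-t$ for all $t\in[0,1]$. Then there is a point $z$ with*

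$$\|z\|\le4,\qquad|P(z)|\le13,\qquad\|\nabla P(z)\|\le10.$$

*Proof.* Assume that there is no such point. We construct a self-map of a compact polyhedron that is homotopic to a constant and has no fixed point. This contradicts Theorem 4 in the Appendix.

Write $P=a+b+c$ with homogeneous parts of degrees one, two and three. For unit vectors $u$ put

$$\psi_u(t):=a(u)+b(u)t+c(u)t^2,$$

so that $P(tu)=t\psi_u(t)$. The hypothesis, applied to $d=ru$, gives

$$\max_{[0,r]}\psi_u>-1/r\qquad\text{for }0<r\le1.\tag{5}$$

Define $\Phi(d):=P(d)+3\|d\|$ and

$$\Omega:=\{\Phi<0\},\qquad K:=\{u:\|u\|=1,\ a(u)\le-2\},\qquad D:=\{u\in K: b(u)\le0\}.$$

Note that $0\notin\Omega$. For $t>0$, we have $tu\in\Omega$ if and only if $\psi_u(t)<-3$.

*1. Forward rays.* Let $u\in K$. By (5), the equation $\psi_u=-1$ has a smallest positive solution $\tau(u)<1$. This root is simple: otherwise $\psi_u+1=c(u)(t-\tau(u))^2$ with $c(u)<0$, contrary to (5). Hence $\psi_u'(\tau(u))>0$, and $\tau$ is continuous and positive on the compact set $K$. Put

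$$U:=\{tu: u\in K,\ 0<t\le\tau(u)\}.$$

If $b(u)\ge0$, the affine function $\psi_u'$ is non-negative at $0$ and at $\tau(u)$, so $\psi_u$ is non-decreasing on $[0,\tau(u)]$. Together with (5) for $r=t$, this shows

$$tu\in U\cap\Omega,\ \ b(u)\ge0\quad\Longrightarrow\quad a(u)<-3\ \text{ and }\ P(tu)>-1.\tag{6}$$

*2. Backward rays.* Let $u\in D$. Applying (5) with $r=2/|a(u)|$ and using $b(u)\le0$, we get $c(u)>|a(u)|^3/8$. As $a,c$ are odd and $b$ is even,

$$\Phi(-tu)\le(|a(u)|+3)\,t-\tfrac18(|a(u)|t)^3\qquad\text{for }t\ge0.\tag{7}$$

With $v=|a(u)|t$, the right-hand side is at most $\frac52v-\frac18v^3$. This is less than $5$ for all $v\ge0$, and less than $-1$ for $v=5$. Therefore $\gamma(u,s):=-5su/|a(u)|$ satisfies, on $D\times[0,1]$,

$$\|\gamma\|\le\tfrac52,\qquad\Phi(\gamma)\le5,\qquad\Phi(\gamma(u,1))<-1,\qquad\gamma(u,1)\notin U.\tag{8}$$

*3. Deformation.* On the compact set $Z:=\{z:\|z\|\le4,\ -1\le\Phi(z)\le5\}$ we have $|P|\le13$, and so $\|\nabla P\|>10$ by assumption. Along the unit speed flow $\dot z=-\nabla P(z)/\|\nabla P(z)\|$, the function $\Phi$ thus decreases at rate at least $7$ in a neighborhood of $Z$.

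Let $0<\lambda\le1$, $\|d\|\le5/2$ and $\Phi(d)\le5$. Denote by $\Psi_\lambda(d)$ the first point with $\Phi\le-\lambda$ on the trajectory from $d$. This is $d$ itself if $\Phi(d)\le-\lambda$. Otherwise the level $-\lambda$ is reached within time $6/7$, before the trajectory can leave $Z$. Hence

$$\Psi_\lambda(d)\in\Omega,\qquad\|\Psi_\lambda(d)-d\|\le\tfrac17(\Phi(d)+\lambda)_+.\tag{9}$$

The rate of decrease is bounded away from zero, so the hitting time and $\Psi_\lambda(d)$ are continuous in $(\lambda,d)$.

*4. Projection to a suspension.* For a unit vector $u$ and $s\in[0,1]$ write $[u,s]:=(s(1-s)u,s)\in\mathbb R^{n+1}$. The poles $p_0:=[u,0]$ and $p_1:=[u,1]$ do not depend on $u$. The set

$$\Sigma:=\{[u,s]:u\in D,\ 0\le s\le1\}\cup\{p_0,p_1\}$$

is compact and semi-algebraic, and $\Sigma\setminus\{p_1\}$ contracts to $p_0$. The case $D=\emptyset$ is allowed.

Let $\alpha(u):=-a(u)-2$. For $\mu\in[0,1]$ define $\pi_\mu\colon\Omega\to\Sigma$ by $\pi_\mu:=p_0$ on $\Omega\setminus U$, and for $tu\in U\cap\Omega$ by

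$$\pi_\mu(tu):=[u,\chi_\mu(u)],\qquad\chi_\mu(u):=(1-\mu)\min\{1,\alpha(u)\}+\mu\,\frac{\alpha(u)}{\alpha(u)+b(u)_-}.$$

If $b(u)<0$, then $u\in D$. If $b(u)\ge0$, then (6) gives $\alpha(u)>1$ and so $\chi_\mu(u)=1$. In both cases the denominator is positive and the value lies in $\Sigma$.

The set $U\cap\Omega$ is closed in $\Omega$. Its points satisfy $t<\tau(u)$, because $\psi_u(t)<-3$. Its boundary in $\Omega$ therefore lies where $\alpha(u)=0$, and there $\chi_\mu(u)=0$. Thus $\pi_\mu(d)$ is continuous in $(\mu,d)$.

*5. A null-homotopic map.* Define $T_{\lambda,\mu}\colon\Sigma\to\Sigma$ by

$$T_{\lambda,\mu}([u,s]):=\pi_\mu\big(\Psi_\lambda(\gamma(u,s))\big),\qquad T_{\lambda,\mu}(p_0):=\pi_\mu(\Psi_\lambda(0)),\qquad T_{\lambda,\mu}(p_1):=p_0.$$

By (8), these definitions agree at the poles. The map is jointly continuous in its argument and its parameters.

We have $P\le\Phi\le-1$ on the range of $\Psi_1$. By (6), a point $tu$ of this range that lies in $U$ has $b(u)<0$, hence $\chi_1(u)<1$. So $T_{1,1}$ omits $p_1$ and is homotopic to a constant. Varying the parameters, the same holds for $T_{\lambda,0}$ for every $\lambda\in(0,1]$.

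*6. There is no fixed point.* Consider $T_{\lambda,0}$ for small $\lambda$. It maps $p_1$ to $p_0$. As $\lambda\to0$, the non-zero point $\Psi_\lambda(0)$ tends to $0$, and its direction tends to $-\nabla P(0)/\|\nabla P(0)\|$, where $a<-10$. For small $\lambda$ it therefore lies in $U$ and has $\chi_0=1$. So $p_0$ is mapped to $p_1$.

Suppose that $[u,s]$ with $0<s<1$ is fixed. Put $t:=5s/|a(u)|$ and $z:=\Psi_\lambda(-tu)$. Then $z$ is a positive multiple of $u$, and $\alpha(u)=s$. In particular $|a(u)|=2+s<3$, and (7) gives $\Phi(-tu)\le6t$. By (9),

$$t+\|z\|=\|z+tu\|\le\tfrac17(6t+\lambda).$$

Hence $t\le\lambda$, $\|z\|\le\lambda$ and $s\le\lambda$. It follows that $\psi_u(\|z\|)=-2+O(\lambda)$, uniformly in $u$. But $z\in\Omega$ requires $\psi_u(\|z\|)<-3$, which is impossible for small $\lambda$. □

## 5.2 Decrease estimate and rates

**Theorem 1.** *Let $F\in C^3$, $x\in\mathbb R^n$, $\Delta:=\Delta(x)$ and $L>0$. Suppose that $\nabla^3F$ is $L$-Lipschitz continuous on the closed ball of radius $5(\Delta/L)^{1/4}$ around $x$. Then this ball contains a point $z$ with*

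$$|F(z)-F(x)|\le48\,\Delta,\qquad\|\nabla F(z)\|\le36\,L^{1/4}\Delta^{3/4}.$$

*Proof.* If $\nabla F(x)\ne0$, a short gradient step satisfies (4) with $\delta>0$. So for $\Delta=0$ we can take $z=x$.

Otherwise put $\delta:=2\Delta$ and $r:=(\delta/L)^{1/4}$, so that $4r\le5(\Delta/L)^{1/4}$. Let $P$ be the cubic Taylor polynomial at $0$ of

$$\tilde F(d):=\big(F(x+rd)-F(x)\big)/\delta.$$

The third derivative of $\tilde F$ is $1$-Lipschitz continuous for $\|d\|\le4$. There,

$$|\tilde F(d)-P(d)|\le\|d\|^4/24,\qquad\|\nabla\tilde F(d)-\nabla P(d)\|\le\|d\|^3/6.$$

If some $d$ with $\|d\|\le1$ had $P(td)\le-t$ on $[0,1]$, then $\tilde F(td)\le-\frac{23}{24}t$. Proposition 1 would give $\Delta\ge\frac{23}{24}\delta>\Delta$. So Lemma 1 applies and provides a point $d$ with $\|d\|\le4$. For $z:=x+rd$ we obtain

$$|F(z)-F(x)|\le\big(13+\tfrac{256}{24}\big)\delta\le48\Delta,\qquad\|\nabla F(z)\|\le\big(10+\tfrac{64}{6}\big)\frac\delta r\le36L^{1/4}\Delta^{3/4}.\qquad\square$$

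**Theorem 2.** *Let $\nabla^3F$ be locally Lipschitz continuous, let $(x^k)$ be generated by Method 1, and let $F^*:=\lim F(x^k)$. Then every cluster point is critical, and the following holds.*

1. *Let $\nabla^3F$ be globally $L$-Lipschitz continuous, let $\varepsilon>0$, and let $N$ be a positive integer with*
$$N\ge119\,\sigma^{-1}L^{1/3}\,(F(x^0)-\underline F)\,\varepsilon^{-4/3}.$$
*Then one of $x^0,\dots,x^{N-1}$ is within distance $2(\varepsilon/L)^{1/3}$ of an $\varepsilon$-critical point.*

2. *Let $F$ have Łojasiewicz exponent $\theta$ at all cluster points. If $\theta\le3/4$, then $F(x^k)-F^*$ converges to zero at least linearly. If $\theta>3/4$, then*
$$F(x^k)-F^*=O\big(k^{-3/(4\theta-3)}\big).$$

*Proof.* Write $\Delta_k:=\Delta(x^k)$. By (3), the iterates are bounded and $\sigma\sum_k\Delta_k\le F(x^0)-\underline F$. So $\Delta_k\to0$, and Theorem 1 applies for all large $k$ with a common constant $L$. It yields points $z^k$ with $z^k-x^k\to0$ and $\nabla F(z^k)\to0$. Hence cluster points are critical.

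1. Some $k<N$ has $\Delta_k\le\varepsilon^{4/3}/(119L^{1/3})$. Apply Theorem 1 and use $36^{4/3}<119$.

2. The set of cluster points is compact, and $F=F^*$ on it. So (2) holds with a single constant on a neighborhood of this set, which contains $z^k$ for large $k$. For $r_k:=F(x^k)-F^*$, Theorem 1 gives
$$r_k\le48\Delta_k+(F(z^k)-F^*)_+\le C\big(\Delta_k+\Delta_k^{3/(4\theta)}\big).$$
By (3), there is $\kappa>0$ with $r_k-r_{k+1}\ge\kappa\,r_k^{\max\{1,4\theta/3\}}$ for large $k$. For $\theta\le3/4$ this is linear convergence. Otherwise let $\nu:=4\theta/3-1$. As long as $r_{k+1}>0$, convexity of $r\mapsto r^{-\nu}$ gives $r_{k+1}^{-\nu}\ge r_k^{-\nu}+\nu\kappa$. Thus $r_k=O(k^{-1/\nu})$. □

**Remark 1.** Global knowledge of $F$ is not needed. If $L$ is a global Lipschitz constant, the Taylor polynomial of order three at $x$ plus $\frac L{24}\|\cdot-x\|^4$ majorizes $F$. The line of sight in the proof of Theorem 1 lies above this model as well. Both theorems therefore remain true with the optimal convex majorizers of the model, which depend only on $L$ and the derivatives of $F$ at $x$ up to order three.

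**Remark 2.** The convergence theorem of [17] assumes uniformly strongly convex majorizers. This assumption rules out the rates above. If $f_k$ is $\mu$-strongly convex, then $\nabla F(x^k)\in\partial f_k(x^k)$ implies $\|x^{k+1}-x^k\|\le\|\nabla F(x^k)\|/\mu$. For $F(x)=x^4$, which has $\theta=3/4$, and small $x^0\ne0$, this forces $F(x^k)=\Omega(k^{-2})$.

**Remark 3.** Without smoothness, the classical proximal argument replaces Theorem 1. If $F+\frac\Lambda4\|\cdot\|^2$ is convex, then $F+\frac\Lambda2\|\cdot-x\|^2$ belongs to $\mathcal M(x)$. Its minimizer $z$ satisfies

$$\tfrac\Lambda4\|z-x\|^2\le\Delta(x),\qquad|F(z)-F(x)|\le3\Delta(x),\qquad\operatorname{dist}(0,\partial F(z))\le2\sqrt{\Lambda\Delta(x)}.$$

The proof of Theorem 2 then gives the upper bounds in the last row of the table.

# 6 Prototypes for the order barrier

The lower bounds apply to many more methods than Method 1. Fix $\sigma\in(0,1]$ and $\Lambda>0$. We call a sequence $(x^k)$ *admissible* if each $x^{k+1}$ minimizes some $f_k\in\mathcal M(x^k)$ and

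$$F(x^k)-F(x^{k+1})\ge\sigma\max_{\|d\|\le1}\Big(F(x^k)-F(x^k+d)-\tfrac\Lambda2\|d\|^2\Big).\tag{10}$$

For weakly convex $F$, Method 1 is admissible with $\Lambda$ as in Remark 3. So is any convex majorization method with $f_k-F\le\frac\Lambda2\|\cdot-x^k\|^2$ on the unit ball around $x^k$. This includes convex surrogates of first or higher order in the sense of [14, 15]. It also includes the algorithms of [17] whenever the gradients of $F_2$ and its majorizers agree at the point of contact and have a common Lipschitz constant.

## 6.1 A helical valley

Let $w(s):=(\cos s,\sin s)$, and let $h\colon\mathbb R\to[0,\infty)$ be convex, continuously differentiable and coercive. For $x=(y,s)\in\mathbb R^2\times\mathbb R$ and $m\in\{1,2\}$ we consider

$$F(y,s):=\rho_m(\|y-w(s)\|)+h(s),\qquad\rho_1(t):=t,\qquad\rho_2(t):=\log(1+t^2).\tag{11}$$

Both prototypes are weakly convex and have the form (1).

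- For $m=1$, the function $\|y-w(s)\|+s^2/2$ is the maximum over $\|v\|\le1$ of the convex functions $\langle v,y-w(s)\rangle+s^2/2$. Take $F_1=F+s^2/2$, $G=(s,-s)$, and the concave, non-decreasing function $F_2(g)=-\frac12\sum_i(g_i)_-^2$.
- For $m=2$, the first term of (11) has bounded derivatives of every positive order, and its first partial derivatives lie in $[-1,1]$. Take $G=\mathrm{id}$, $F_1=h(s)-y_1-y_2-s$ and $F_2=F-F_1$.

Put $t:=\|y-w(s)\|$. Every subgradient of $F$ has the form $(\xi,\,h'(s)-\langle\xi,w'(s)\rangle)$, with $\|\xi\|=\rho_m'(t)$ if $t>0$. Hence

$$|h'(s)|\le2\operatorname{dist}(0,\partial F(x)),\qquad\rho_m'(t)\le\operatorname{dist}(0,\partial F(x))\ \text{ if }t>0.\tag{12}$$

Let $\beta:=2m/(2m-1)$, so $\beta=2$ in the non-smooth case and $\beta=4/3$ in the smooth case. Along a sequence $x^k=(y^k,s_k)$ we write

$$e_k:=\rho_m(\|y^k-w(s_k)\|),\qquad h_k:=h(s_k),\qquad H_k:=|h'(s_k)|,\qquad Q_k:=h_k-e_k.$$

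The next lemma says that a long step along the valley requires height above its floor, and that (10) uses up a fixed fraction of this height.

**Lemma 2.** *Let $\varepsilon_0:=1/2000$. There are $\eta\in(0,1]$ and $C>0$, depending only on $\sigma$ and $\Lambda$, such that every admissible step with $e_k,H_k\le\varepsilon_0$ satisfies*

$$F(x^k)-F(x^{k+1})\ge\eta e_k,\qquad h_k-h_{k+1}\le\tfrac\eta2e_k+CH_k^\beta,\tag{13}$$

*and consequently*

$$Q_{k+1}\ge Q_k-2CH_k^\beta.\tag{14}$$

*Proof.* On $[0,1]$ the function $\rho_m$ is convex, and $t^m/2\le\rho_m(t)\le t^m$. For $t:=\|y^k-w(s_k)\|$ we have $t\le1$ and $t^2\le2e_k$. In (10), let $d$ move $y^k$ towards $w(s_k)$ by the fraction $\kappa:=1/(1+2\Lambda)$. The bracket is then at least $\kappa e_k-\Lambda\kappa^2e_k\ge\kappa e_k/2$. This proves the first inequality, with $\eta:=\sigma\kappa/2$.

For the second, let $l:=\min\{1,|s_{k+1}-s_k|\}$, which we may assume positive. Consider the initial piece of the segment $[x^k,x^{k+1}]$ along which $s$ changes by $l$. On this piece $F\le F(x^k)$ by Proposition 1, and $h\ge h_k-H_kl$ by convexity. The maximum $R$ of $\|y-w(s)\|$ on the piece thus satisfies $\rho_m(R)\le e_k+H_kl$.

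The mean of $w$ at the two ends of the piece has distance $1-\cos(l/2)\ge l^2/10$ from the value of $w$ at the midpoint. Since $y$ is affine along the piece, $2R\ge l^2/10$. Therefore

$$l^{2m}\le800\,(e_k+H_kl).$$

By the choice of $\varepsilon_0$ we get $l<1$, so that

$$|s_{k+1}-s_k|=l\le(1600e_k)^{1/(2m)}+(1600H_k)^{1/(2m-1)}.$$

Now use $h_k-h_{k+1}\le H_kl$ and Young's inequality with the conjugate exponents $2m$ and $\beta$. Finally, (14) follows from (13) because $Q_k=2h_k-F(x^k)$. □

## 6.2 Lower bounds

**Theorem 3.** *Let $m\in\{1,2\}$ and $\beta=2m/(2m-1)$.*

1. *For every $\varepsilon\in(0,\varepsilon_0/16]$ there are a prototype (11) and a point $x^0$ with $F(x^0)-\underline F\le1$ such that every admissible sequence needs $\Omega(\varepsilon^{-\beta})$ steps to come within distance $1$ of an $\varepsilon$-critical point. The implied constant depends only on $\sigma$ and $\Lambda$. For $m=2$, $F$ is real analytic, and its derivatives of each positive order are bounded on $\mathbb R^3$ uniformly in $\varepsilon$.*

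2. *Let $1/\beta<\theta<1$ and $h(s)=|s|^q$ with $q=1/(1-\theta)$. Then $F$ has Łojasiewicz exponent $\theta$ at its only critical point, the minimizer $(w(0),0)$. Every admissible sequence with $h_0>2e_0$ and $F(x^0)$ sufficiently small satisfies*
$$F(x^k)-\underline F=\Omega\big(k^{-1/(\beta\theta-1)}\big).$$
*For $m=2$, $F$ is of class $C^4$, and it is real analytic if $q$ is an even integer.*

*Proof.* In both parts $\underline F=0$.

1. Let
$$h(s):=\varepsilon_0\Big(\sqrt{1+(4\varepsilon s/\varepsilon_0)^2}-1\Big).$$
Its derivatives of each positive order are bounded uniformly in $\varepsilon$, and $|h'|\le4\varepsilon$. Where $h\ge\varepsilon_0/4$ we have $|h'|\ge\frac{12}5\varepsilon$. By (12), every $\varepsilon$-critical point has $h<\varepsilon_0/4$. Every point within distance $1$ of it has $h<\varepsilon_0/2$.

   Start with $e_0=0$ and $h_0=\varepsilon_0$. Then $e_k\le F(x^0)=\varepsilon_0$ and $H_k\le\varepsilon_0$ for all $k$. By (14),
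$$h_k\ge Q_k\ge\varepsilon_0-2Ck(4\varepsilon)^\beta.$$
So $h_k<\varepsilon_0/2$ requires $k>\varepsilon_0(4\varepsilon)^{-\beta}/(4C)$.

2. The regularity claims follow from $q>2m$, and uniqueness of the critical point follows from (12). We have $|h'|=qh^\theta$. Since $\theta>1/2$, we also have $\rho_m'(t)\ge\rho_m(t)^\theta$ for $0<t\le1$. By (12), $F^\theta\le3\operatorname{dist}(0,\partial F)$ near the minimizer.

   Since $e_k,h_k\le F(x^0)$, Lemma 2 applies at every step if $F(x^0)$ is small. We claim that $W_k:=h_k-2e_k=3h_k-2F(x^k)$ stays positive. If $W_k>0$, then $h_k>0$, and (13) gives
$$W_{k+1}\ge W_k+\tfrac\eta2e_k-3CH_k^\beta\ge\tfrac\eta4h_k-3Cq^\beta h_k^{\beta\theta}.$$
This is positive for small $F(x^0)$, because $\nu:=\beta\theta-1>0$.

   Hence $Q_k\ge h_k/2>0$ for all $k$, and (14) yields $Q_{k+1}\ge Q_k(1-C'Q_k^\nu)$. For small $F(x^0)$ we have $C'Q_k^\nu\le1/2$, and thus $Q_{k+1}^{-\nu}\le Q_k^{-\nu}+C''$. We conclude that $F(x^k)\ge Q_k\ge(Q_0^{-\nu}+C''k)^{-1/\nu}$. □

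For $m=2$ these bounds match Theorem 2, and for $m=1$ they match Remark 3. On the smooth functions of part 1, non-convex Taylor majorizers of order $p$ need only $O(\varepsilon^{-(p+1)/p})$ steps [5, 15]. For every $p\ge4$, they are therefore faster than all admissible convex majorizers.

Condition (10) cannot be dropped. In fact, maximizing the guaranteed decrease at each step is not the fastest way to use convex majorizers.

**Proposition 2.** *In the setting of Theorem 3(2), let $e_0>0$. Then there are majorizers $f_k\in\mathcal M(x^k)$ whose minimizers $x^{k+1}$ reach the minimizer of $F$ in finitely many steps.*

*Proof.* On the compact set

$$\mathcal C:=\{(y,s):|s|\le|s_0|,\ F(x^0)-e_0/2\le F(y,s)\le F(x^0)\}$$

the first term of (11) is at least $e_0/2$, so $F$ is $C^1$ near $\mathcal C$. For $x=(y,s)\in\mathcal C$ let $\bar x:=(2w(s)-y,s)\in\mathcal C$ be the opposite point of the valley. Along $[x,\bar x]$, the function $F$ starts with negative slope, stays below $F(x)$ in the interior, and ends with positive slope.

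By compactness, there is $r>0$ with the following property for all $x\in\mathcal C$. If $\|z-\bar x\|\le r$ and $F(z)<F(x)$, then $F$ has negative initial slope on $[x,z]$, and $F<F(x)$ on $(x,z]$. Then (4) holds with some $\delta>0$, so $z$ is a possible next iterate.

The radius $\rho_m^{-1}(F-h(s))$ of the valley is uniformly continuous in the level $F$ and in $s$ over the range considered. We can therefore choose $z$ so that $|s|$ decreases by a fixed amount, or to zero, while $F$ decreases as little as we wish. After finitely many steps inside $\mathcal C$ we have $s=0$. From there, the segment to $(w(0),0)$ satisfies (4) with some $\delta>0$. □

These majorizers keep the iterates high on the walls of the valley, and their construction uses knowledge of the whole route.

# 7 Conclusion

We determined the worst-case rates of the criterion of guaranteed maximal decrease from [17] when it is applied to all convex majorizers. For smooth objectives it attains the exponent of third-order methods, and it moves the threshold for linear convergence from $\theta=1/2$ to $\theta=3/4$. No choice of convex majorizers that keeps pace with a proximal step does better, however smooth the objective. For general non-smooth energies of the form (1), no such choice improves on the classical exponents.

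Two questions remain open. The first is whether majorizers with the decrease of Theorem 1 can be found in polynomial time. The second is whether the whole sequence of iterates converges, as our rates concern function values and approximate criticality.

# 8 Appendix

## 8.1 Mathematical preliminaries

**Theorem 4.** *Let $\Sigma\subset\mathbb R^N$ be non-empty, compact and semi-algebraic. Every continuous map $\Sigma\to\Sigma$ that is homotopic to a constant map has a fixed point.*

*Proof.* A compact semi-algebraic set is homeomorphic to a finite simplicial complex [6, Thm. 9.2.1]. A continuous self-map of a finite simplicial complex with non-zero Lefschetz number has a fixed point [12, Thm. 2C.3]. The Lefschetz number is invariant under homotopy, and it equals $1$ for a constant map, whether or not $\Sigma$ is connected. □
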